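# A Fourth-Root Law for Estimating the Efficiency of Randomly Ordered Backtrack Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backtrack program with $n$ variables, each taking $q$ values, explores a tree of unknown size $T$. For a fixed order of the variables, a reliable estimate of $T$ can require about $q^{n/2}$ pruning tests. We determine how this changes when the order is randomized. We assume that the test is hereditary, and that a single order, obtained by sorting independent random keys, is used on all branches. For every such distribution of orders we find the worst-case number of tests needed to estimate the size of the resulting tree, up to a factor $q^{O(\sqrt{n\log n})}$. For a uniformly random order and $T=q^{\tau n}$ the answer is $T^{1-\tau}$, which never exceeds $q^{n/4}$. If each variable of a prescribed order is moved with probability $\rho$, the worst case is $q^{(1/2-\rho/4)n}$. The estimator needs no advance knowledge of the tree. The lower bounds treat the test as a black box.

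---

Can the running time of a backtrack program be predicted, with a guarantee, in much less time than the program takes to run? Knuth [9] showed that one random path through the search tree gives an unbiased estimate of its size. He also described the weakness of the method. Most of the tree may lie beneath a few nodes that the paths never reach, and then the estimates are consistently too low.

Later methods follow several branches at once, as in the work of Purdom [12], Chen [3], and Aldous and Vazirani [1]. Rote [13] gives a recent unified treatment, and Kilby et al. [8] give estimators that run alongside the search. The guarantees known for such methods depend on special properties of the tree, such as being generated at random [17]. This cannot be avoided in general. Stockmeyer [15] showed that an estimator which asks whether given nodes are present needs, in the worst case, roughly the square root of the size of the whole search space. On the bad examples, estimating is as slow as searching. The same square root is the general bound in the recent counting framework of Clinch, Gaspers, Mackenzie, and Wang [5].

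We shall see that these bad examples depend on a precise order of the variables. Suppose that the pruning test is *hereditary*: whenever it accepts a partial assignment, it accepts every part of it. Take any order, move each variable to a random position with probability $\rho$, and use the new order throughout the search. With high probability the size $T=q^{\tau n}$ of the new tree can then be estimated accurately at the following cost, where $u=\min(\tau,1-\tau)$ and factors $q^{o(n)}$ are omitted.

| Order of the variables | Tests needed | Worst case over $\tau$ |
|---|---|---|
| Fixed ($\rho=0$) | $q^{un}$ | $q^{n/2}$ |
| Perturbed | $q^{(u-\rho u^2)n}$ | $q^{(1/2-\rho/4)n}$ |
| Uniformly random ($\rho=1$) | $T^{1-\tau}$ | $q^{n/4}$ |

Every entry is optimal for estimators that use the test as a black box. The test itself is arbitrary, so this is a smoothed analysis in the sense of Spielman and Teng [14]; a similar perturbation of permutations appears in [2]. The table is a special case of one formula, valid for any order obtained by sorting independent keys.

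Section 1 illustrates the phenomenon, and Section 2 sets up the notation. Section 3 describes the estimator. Section 4 proves that a randomly ordered tree spreads its weight over many branches, and deduces the guarantee. Section 5 proves the matching lower bound. Section 6 treats coarse estimates and trees of a prescribed shape, and Section 7 discusses the scope of the results.

## 1. A combination lock.

Consider 100 binary variables, of which 45 form a lock with a secret combination and 55 are free. The test accepts every assignment to at most 45 variables. It accepts a longer assignment only if all the lock variables assigned so far agree with the secret.

Suppose the lock variables come first. The tree is then complete down to level 45, with about $2^{46}$ nodes. Just one node on that level has successors, and about $2^{56}$ nodes lie beneath it. A random path finds it with probability $2^{-45}$, so even billions of paths will almost surely give an answer a thousand times too small.

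Now shuffle the variables. The first 45 will include about 20 lock variables and 25 free ones. The large part of the tree is still present, but it hangs from about $2^{25}$ nodes of level 45, and one path in a million reaches it.

The reason is that a large set of assignments must vary in many coordinates, and a random order brings some of these coordinates near the root. We shall prove this for arbitrary sets of assignments, including the dead ends that make up most backtrack trees.

## 2. The general framework.

The variables are $1,\dots,n$ and their values are $0,\dots,q-1$, where $2\le q\le 2^n$. Let $P$ be a hereditary property of partial assignments, true of the empty assignment. A *test* is one evaluation of $P$.

The property "no constraint is violated" is hereditary. So are "unit propagation finds no conflict" and "the linear programming relaxation can still reach a given bound." Any tree in the setting of [9] can be obtained from a hereditary property, by testing only the longest fully assigned initial segment of the variables.

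Given an order, let $S_j$ be the set of the first $j$ variables. Level $j$ of the backtrack tree consists of all accepted assignments to $S_j$. Let $N_j$ be their number and let $T=N_0+\dots+N_n$; thus $T<2q^n$. Because $P$ is hereditary, *level $j$ depends only on the set $S_j$*, and not on the order within it. We count a node among its own ancestors and descendants.

To choose the order, give each variable $i$ an independent real *key* $\kappa_i$ with a known continuous distribution, and sort by increasing key. The distributions may differ. Choose thresholds $-\infty=t_0<t_1<\dots<t_n=\infty$ so that the set
$$R_j=\{i:\kappa_i\le t_j\}$$
has expected size $j$, and put $p_i(j)=\Pr(i\in R_j)$. Both $R_j$ and $S_j$ are initial segments of the order.

For real $y$ with $0\le y\le n$, define
$$s_j(y)=\min\Big\{\sum_i p_i(j)z_i \;:\; 0\le z_i\le1,\ \sum_i z_i=y\Big\},\tag{1}$$
and let $s_j(y)=s_j(n)$ for $y>n$. For integer $y$ this is the sum of the $y$ smallest numbers $p_i(j)$, and it is linear between integers. Roughly speaking, it counts how many of the $y$ tardiest variables have been reached by level $j$. We have $s_0=0$, and
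$$0\le s_{j'}(y)-s_j(y)\le j'-j,\qquad 0\le s_j(y')-s_j(y)\le y'-y\tag{2}$$
for $j\le j'$ and $y\le y'$. The first relation holds because the numbers $p_i(j')-p_i(j)$ are nonnegative with sum $j'-j$. The second holds because $0\le p_i(j)\le1$.

For $G\ge1$ put $D_j(G)=q^{s_j(\log_q G)}$. Then $D_0=1$, the sequence $D_j$ is nondecreasing, and
$$1\le D_j(G')/D_j(G)\le G'/G\qquad(1\le G\le G').\tag{3}$$
The cost of estimation will be expressed by two quantities,
$$B=\max_j\frac{N_j}{D_j(T)}\qquad\text{and}\qquad h(k)=k-s_k(k).\tag{4}$$
We call $B$ the *bulge* of the tree. The function $h$ depends only on the distribution of the order.

For example, the *$\rho$-perturbed order* takes $\kappa_i$ uniform in $[0,n]$ with probability $\rho$, and uniform in $[i-1,i]$ otherwise. Here $p_i(j)$ equals $\rho j/n$ for $i>j$ and $\rho j/n+1-\rho$ for $i\le j$. Hence, for $y\le n$,
$$s_j(y)=\rho\,\frac{jy}{n}+(1-\rho)(y+j-n)_+,\qquad h(k)=\rho\,\frac{k(n-k)}{n}+(1-\rho)\min(k,n-k),\tag{5}$$
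where $v_+=\max(v,0)$. This gives the exponents in the table.

We shall use Hoeffding's inequality [7] in the following form. A sum of at most $n$ independent 0–1 variables, or a hypergeometric count from a population of size $n$, exceeds its mean by $d$ or more with probability at most $e^{-2d^2/n}$. The same bound holds below the mean.

## 3. An estimate with a stopping rule.

A *trial* is a partial backtrack search, of the kind introduced by Purdom [12]. Its branching probabilities depend on a guess $G$ at the size of the tree.

**Step T1.** [Start.] Put the root on a stack, and set $C\leftarrow0$.

**Step T2.** [Visit a node.] If the stack is empty, the trial ends with value $C$. Otherwise remove the top node, let $j$ be its level, and set $C\leftarrow C+D_j(G)$.

**Step T3.** [Thin the successors.] If $j<n$, test the $q$ extensions of this node. Put each accepted extension on the stack independently with probability $D_j(G)/D_{j+1}(G)$. Return to Step T2.

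**Theorem 1.** *Fix the order. A trial visits $\sum_j N_j/D_j(G)$ nodes on average. The contribution to $C$ from any set $\mathcal X$ of nodes has mean $|\mathcal X|$. If, for every $j$, each node on level $j$ has at most $W'T/D_j(T)$ descendants in $\mathcal X$, then this contribution has second moment at most*
$$(n+1)\,W'\,T^2\max(1,G/T).$$

**Proof.** A node on level $j$ is visited with probability $1/D_j(G)$, which proves the first two assertions. The third is the usual calculation for percolation on a tree; see Lyons [10]. Suppose $x$ and $x'$ lie on levels $\ell$ and $\ell'$, and their deepest common ancestor lies on level $j$. Both are visited with probability $D_j(G)/(D_\ell(G)D_{\ell'}(G))$, so the pair contributes $D_j(G)$ to the second moment. There are at most $T$ choices of $x$, then at most $n+1$ choices of $j$, and then at most $W'T/D_j(T)$ choices of $x'$. Now apply (3). ∎

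A large guess makes the trials cheap, so we start high and work downward. This way of removing an unknown parameter is familiar from sublinear algorithms [6]. Given $0<\varepsilon,\delta\le\frac12$, set
$$L=\lceil\log_2(2q^n)\rceil,\qquad \gamma=\frac{\delta}{3(L+1)},\qquad a=\ln\frac{6n^2}{\gamma\varepsilon\delta},$$
$$W=q^{12\sqrt{an}},\qquad r=\Big\lceil\frac{4(n+1)^2W}{\gamma^2\varepsilon^2}\Big\rceil.\tag{6}$$

**Step G1.** [Guess high.] Set $G\leftarrow2^L$.

**Step G2.** [Perform a round.] Let $\bar C$ be the average of $r$ independent trials with guess $G$.

**Step G3.** [Stop or halve.] If $\bar C\ge G$, output $\bar C$. Otherwise set $G\leftarrow G/2$ and return to Step G2.

We call this Algorithm G. All its trials use the same order. It always terminates, since $\bar C=T$ when $G=1$.

## 4. Why the estimate can be trusted.

We first show that a random set of coordinates carries its share of the information in a random assignment. This principle underlies Shearer's inequality [4]. For uniformly sampled coordinates, a high-probability form is due to Nisan and Zuckerman [11] and was sharpened by Vadhan [16]. We use their device of splitting the information among the coordinates, in a version that allows unequal sampling probabilities.

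**Lemma 1.** *Let $s$ be the function (1) formed from numbers $p_1,\dots,p_n\in[0,1]$. Let $A$ be a nonempty set of assignments to a set $U$ of variables, and put $y=\log_q|A|$. Choose $X$ uniformly from $A$. Independently of $X$, form $R\subseteq U$ by including each $i\in U$ independently with probability at least $p_i$. If $0<a\le n$, then with probability at least $1-2e^{-a}$, at most*
$$q^{\,y-s(y)+10\sqrt{an}}$$
*members of $A$ agree with $X$ on $R$.*

**Proof.** For an assignment $x$ to $U$, let $\mu_i(x)$ be the probability that $X_i=x_i$, given that $X$ agrees with $x$ on all variables of $U$ numbered below $i$. Put $\mu_i(x)=1/q$ if this condition is impossible. Let $\xi_i=-\log_q\mu_i(X)$. Then $\xi_i\ge0$ and $\sum_{i\in U}\xi_i=y$.

First fix $R$, and let $\nu(z)=\Pr(X_R=z)$. We have
$$\mathrm E\Big[\nu(X_R)\,q^{\sum_{i\in R}\xi_i}\Big]\le\sum_z\nu(z)\sum_{x:\,x_R=z}\ \prod_{i\in U\setminus R}\mu_i(x)=1.$$
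Indeed, the last product is the probability of obtaining $x$ when we fill in the coordinates in increasing order, copying $z$ on $R$ and drawing from $\mu_i$ elsewhere. By Markov's inequality, except with probability $e^{-a}$, the number of members of $A$ that agree with $X$ on $R$ is
$$|A|\,\nu(X_R)\le e^a\,q^{\,y-\sum_{i\in R}\xi_i}.\tag{7}$$

It remains to bound $\sum_{i\in R}\xi_i$ from below. Let $\lambda$ be the $\lceil y\rceil$-th smallest of the $p_i$, or $0$ if $y=0$. Then
$$s(y)=\lambda y-\sum_{i=1}^n(\lambda-p_i)_+ .$$
Let $I_i$ be the indicator of $i\in R$, and put $Y_i=(\lambda-I_i)\xi_i$. Thus $|Y_i|\le\xi_i$ and
$$\sum_{i\in R}\xi_i=\lambda y-\sum_{i\in U}Y_i.$$

Condition on $X_{i'}$ and $I_{i'}$ for all $i'<i$. The variables $\xi_i$ and $I_i$ are then independent. The mean of $\xi_i$ is an entropy in base $q$, so it lies in $[0,1]$. Hence $Y_i$ has conditional mean at most $(\lambda-p_i)_+$.

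Since there are only $q$ values, the conditional probability that $\xi_i>1+v$ is at most $q\cdot q^{-1-v}\le2^{-v}$, for $v\ge0$. Therefore, still conditionally,
$$\mathrm E\big[\xi_i^2e^{\xi_i/4}\big]\le\int_0^\infty(1+v)^2e^{(1+v)/4}\,2^{-v}\ln2\;dv=31.5\ldots<32.$$
The inequality $e^v\le1+v+\frac12v^2e^{|v|}$ now gives
$$\mathrm E\,e^{\theta Y_i}\le\exp\big(\theta(\lambda-p_i)_++16\theta^2\big)\qquad(0<\theta\le\tfrac14).$$
Apply this successively to all $i\in U$, with $\theta=\frac14\sqrt{a/n}$. Markov's inequality yields
$$\Pr\Big(\sum_{i\in U}Y_i>\sum_{i=1}^n(\lambda-p_i)_++8\sqrt{an}\Big)\le e^{a-2a}=e^{-a}.$$
Outside this event, $\sum_{i\in R}\xi_i\ge s(y)-8\sqrt{an}$. Combine this with (7) and $e^a\le q^{2\sqrt{an}}$. ∎

Call a node on level $\ell$ *regular* if, for every $j\le\ell$, its ancestor on level $j$ has at most $WT/D_j(T)$ descendants on level $\ell$. The next theorem rules out the concentration seen in the unshuffled lock, to the extent that the order is random.

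**Theorem 2.** *Let $P$ be hereditary, let the order be given by independent keys, and let $W=q^{12\sqrt{an}}$ with $a\ge1$. The expected fraction of irregular nodes in the tree is at most $3n^2e^{-a}$.*

**Proof.** If $a>n$, then $W\ge q^n\ge D_j(T)$ and every node is regular. Assume $a\le n$, and put $d=\lceil\sqrt{an}\,\rceil\le2\sqrt{an}$. For $j\le d$ we have $D_j(T)\le q^j\le W$, so the condition on level $j$ always holds. Fix $j$ and $\ell$ with $d<j\le\ell$.

Condition on the set $U=S_\ell$ and on the keys of all variables outside $U$. Let $\kappa^*$ be the least of these keys, or $\infty$ if $\ell=n$. The set $A$ of nodes on level $\ell$ is now determined. The only condition imposed on the keys in $U$ is that each is less than $\kappa^*$, so they remain independent. Moreover,
$$\Pr(\kappa_i\le t_{j-d}\mid\kappa_i<\kappa^*)\ge p_i(j-d).$$
If $A$ is nonempty, Lemma 1 therefore applies to a uniform node $X\in A$, with $R=R_{j-d}\cap U$ and $s=s_{j-d}$.

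Now remove the conditioning. By Hoeffding's inequality, $|R_{j-d}|\le j$ except with probability $e^{-a}$, and in that case $R\subseteq S_j$. Every level-$\ell$ descendant of the level-$j$ ancestor of $X$ then agrees with $X$ on $R$. So, outside an event of probability at most $3e^{-a}$, the number of these descendants is at most
$$q^{\,y-s_{j-d}(y)+10\sqrt{an}}\le W\,q^{\,y-s_j(y)}=\frac{W N_\ell}{D_j(N_\ell)}\le\frac{WT}{D_j(T)},$$
where $y=\log_qN_\ell$. Here we used (2), (3), and $N_\ell\le T$.

Summing over $j$, the expected fraction of irregular nodes within level $\ell$ is at most $3ne^{-a}$, an empty level counting as fraction zero. The fraction in the whole tree is at most the sum of these fractions over $\ell=1,\dots,n$. ∎

Call the order *good* if at most $\gamma\varepsilon T/2$ nodes are irregular.

**Theorem 3.** *Let $P$ be hereditary and let the order be given by independent keys. The order is good with probability at least $1-\delta$. For each good order, with probability at least $1-\delta$, Algorithm G outputs a number within $\varepsilon T$ of $T$ after at most*
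$$4q(n+1)(L+1)\,rB/\gamma$$
*tests. If $1/\varepsilon$ and $1/\delta$ are bounded by a polynomial in $n$, this number is $B\,q^{O(\sqrt{n\log n})}$.*

**Proof.** The first assertion follows from Theorem 2, Markov's inequality, and the choice of $a$. Fix a good order, and imagine that all $L+1$ rounds are performed.

In a round with $G>T/\gamma$, the probability that $\bar C\ge G$ is at most $\gamma$, because $\bar C$ has mean $T$.

In a round with $G\le T/\gamma$, write $\bar C=\bar C'+\bar C''$ and $T=T'+T''$, separating regular from irregular nodes. A node on level $j$ has at most $WT/D_j(T)$ regular descendants on each level. Thus Theorem 1 applies to the regular nodes with $W'=(n+1)W$, and Chebyshev's inequality gives
$$\Pr\big(|\bar C'-T'|>\varepsilon T/2\big)\le\frac{4(n+1)^2W}{\gamma\varepsilon^2r}\le\gamma.$$
The variable $\bar C''$ has mean $T''\le\gamma\varepsilon T/2$. Except with probability $\gamma$, both $\bar C''$ and $T''$ therefore lie in $[0,\varepsilon T/2]$. Hence $|\bar C-T|\le\varepsilon T$ except with probability $2\gamma$.

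In a round with $G>T/4$, a trial visits at most $4(n+1)B$ nodes on average, by Theorem 1 and (3). Except with probability $\gamma$, the round visits at most $4(n+1)rB/\gamma$ nodes.

All these exceptions together have probability at most $3\gamma(L+1)=\delta$. Suppose none occurs. The algorithm does not stop while $G>T/\gamma$, so its output is accurate. It stops at the latest when $G\le T/2$ or $G=1$, so every round actually performed has $G>T/4$. Each visit uses at most $q$ tests. This proves the bound. Under the last hypothesis, $a=O(\log n)$. ∎

**Corollary 1.** *If $k=\lfloor\log_qT\rfloor$, then $B\le q^{h(k)+1}$. For polynomially bounded $1/\varepsilon$ and $1/\delta$, the number of tests in Theorem 3 is therefore at most $q^{h(k)+O(\sqrt{n\log n})}$.*

**Proof.** For $j\le k$, use $N_j\le q^j$ and $j-s_j(k)\le k-s_k(k)$. For $j>k$, use $N_j<q^{k+1}$ and $s_j(k)\ge s_k(k)$. In both cases $D_j(T)\ge q^{s_j(k)}$. ∎

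**Corollary 2.** *Give each node $x$ a cost $c(x)\in[0,1]$, and let each trial also add up $c(x)D_j(G)$ over the nodes it visits. For a good order, with probability at least $1-2\delta$, the average of this sum in the last round is within $\varepsilon T$ of the total cost of the tree.*

**Proof.** The weighted sums are unbiased. The weights can only reduce the second moment of the regular part and the mean of the irregular part. The argument for rounds with $G\le T/\gamma$ therefore applies again, adding at most $2\gamma(L+1)<\delta$ to the probability of failure. ∎

Thus we can estimate the running time itself, provided that the times spent at different nodes differ by at most a polynomial factor.

**Corollary 3.** *Suppose that the hereditary property $P$ is random, with a distribution invariant under permutations of the variables. Then the guarantees for a uniformly random order hold for the fixed order $1,\dots,n$, with the choice of $P$ taking the place of the choice of order.*

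**Proof.** The tree has the same distribution in the two experiments. Algorithm G, with the weights $D_j$ of the uniform order, examines only the tree. ∎

## 5. Limits on every estimator.

We now allow an estimator to see the order and to test any partial assignments it likes, whether or not they belong to the tree. The lock of Section 1 is easy for such an estimator. It can assign 45 free variables and one lock variable, and so read the secret one bit at a time. To prevent this we encode the secret, so that a test reveals nothing until it names the whole combination.

Say that a randomized procedure *separates $V$ from $V'$* if it answers "small" or "large" and, for every hereditary property, errs with probability at most $\frac13$. An error means answering "large" when $T\le V$, or "small" when $T\ge V'$. The probability is over the order and the procedure's own choices.

Call an estimator *reliable* if, for every hereditary property, it is within a factor 2 of $T$ with probability at least $\frac23$. A reliable estimator separates $V$ from every $V'>4V$.

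**Lemma 2.** *Let the order have any distribution. Let $Q$ be hereditary, let $\Lambda$ and $F$ be disjoint sets of variables, let $k\le n$ and $b\ge1$ be integers, and let $V<q^{|F|}$. Suppose that*

*(i) $Q$ accepts every assignment to at most $k$ variables that is zero outside $\Lambda\cup F$;*

*(ii) with probability at least $0.999$, we have $|S_k\cap\Lambda|\ge b+6$ and the tree of $Q$ has at most $V$ nodes.*

*Then there is a hereditary $P$ on which every procedure separating $V$ from $q^{|F|}$ behaves as follows. With probability at least $\frac1{10}$, the tree of $P$ equals the tree of $Q$ and the procedure makes at least $q^b/10$ tests.*

**Proof.** Choose a uniformly random matrix $\Gamma$ over $\mathbb Z_q$, with $b$ columns and with rows indexed by $\Lambda$. Call $Z\subseteq\Lambda$ *decisive* if the map $w\mapsto(\Gamma w)_Z$ is injective on $\mathbb Z_q^b$. A superset of a decisive set is decisive.

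If $Z$ is not decisive, the kernel contains an element of prime order $p$ dividing $q$. The rows in $Z$ then have rank less than $b$ modulo $p$. For a given $p$ this has probability at most $p^{b-|Z|}$, by a union bound over the nonzero vectors modulo $p$. So a fixed $Z$ with $|Z|\ge b+6$ fails to be decisive with probability at most $\sum_pp^{-6}<0.018$.

Let $E$ be the event that $S_k\cap\Lambda$ is decisive and the tree of $Q$ has at most $V$ nodes. By averaging, we can fix $\Gamma$ so that $\Pr(E)\ge0.98$.

For $\Omega\subseteq\mathbb Z_q^b$, let $P_\Omega$ accept an assignment $x$ to a set $S$ if $Q$ accepts it, or if both of the following hold:

- $x$ is zero outside $\Lambda\cup F$;
- either $S\cap\Lambda$ is not decisive, or $x$ agrees on $S\cap\Lambda$ with $\Gamma w$ for some $w\in\Omega$.

Both conditions are preserved by restriction, so $P_\Omega$ is hereditary.

Take $P=P_\emptyset$. When $E$ occurs, $P$ and $Q$ have the same tree. On levels up to $k$ the new alternative adds nothing, by (i), and on later levels it is false. On the other hand, if $w\in\Omega$, the tree of $P_\Omega$ has at least $q^{|F|}$ nodes in every order. It contains all complete assignments that equal $\Gamma w$ on $\Lambda$ and are zero outside $\Lambda\cup F$.

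A single test distinguishes $P_{\{w\}}$ from $P$ for at most one $w$, since it must agree with $\Gamma w$ on a decisive set.

On $P$, the probability that $E$ occurs and the procedure answers "small" is at least $0.98-\frac13>0.64$. If the conclusion were false, then with probability at least $0.54$ it would answer "small" after fewer than $q^b/10$ tests. Each such run is unchanged when $P$ is replaced by $P_{\{w\}}$, for at least nine tenths of all $w$. For some $w$, the procedure would therefore err on $P_{\{w\}}$ with probability at least $0.54\cdot0.9>\frac13$, a contradiction. ∎

Write $h(k,m)=k-s_k(m)$, so that $h(k,k)=h(k)$. In the lower bounds that follow, a number of tests is understood to be rounded down to an integer.

**Theorem 4.** *(a) Let the order be given by independent keys, and let $k\ge0$ and $k+6\le m\le n$. There is a hereditary property on which every procedure separating $2q^k$ from $q^m$ behaves as follows. With probability at least $\frac1{10}$, the tree is the complete $q$-ary tree of height $k$, and the procedure makes at least*
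$$q^{\,h(k,m)-4\sqrt n-11}$$
*tests. In particular, a reliable estimator needs $q^{h(k)-O(\sqrt n)}$ tests, in this sense, on trees with $\lfloor\log_qT\rfloor=k$.*

*(b) For any distribution of orders that does not depend on the property, whether given by independent keys or not, there is a hereditary property on which every reliable estimator makes at least $q^{n/4-O(\sqrt n)}$ tests with probability at least $\frac1{10}$.*

**Proof.** Let $Q$ accept exactly the assignments to at most $k$ variables, and let $V=2q^k$. In both parts $F$ has $m$ elements and $\Lambda$ is its complement.

(a) Let $F$ consist of the $m$ variables with the smallest $p_i(k)$. Then $|R_k\cap\Lambda|$ has mean $h(k,m)$. Except with probability $2e^{-8}<0.001$, we have both
$$|R_k\cap\Lambda|\ge h(k,m)-2\sqrt n\qquad\text{and}\qquad|R_k|\le k+2\sqrt n .$$
These imply $|S_k\cap\Lambda|\ge h(k,m)-4\sqrt n$. Apply Lemma 2 with $b=\lfloor h(k,m)-4\sqrt n\rfloor-6$, noting that $10<q^4$. If $b<1$, the asserted number of tests is zero and we may take $P=Q$.

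For the last assertion take $m=k+6$, so that $h(k,m)\ge h(k)-6$. If $k+6>n$, then $h(k)\le n-k<6$ and there is nothing to prove.

(b) We may assume that $n$ is large. Take $k=\lfloor n/2\rfloor$ and $m=k+6$, and choose $F$ uniformly at random. For each order, $|S_k\cap\Lambda|$ is hypergeometric with mean $k(n-m)/n\ge n/4-4$. It is at least $n/4-4-2\sqrt n$ except with probability $e^{-8}$. By averaging, some fixed $F$ has the same property over the random order. Apply Lemma 2. ∎

Corollary 1 and Theorem 4(a) show that the exponent is $h(k)$, up to $O(\sqrt{n\log n})$, for every distribution of independent keys and every size of tree. Part (b) shows that no other way of randomizing the order in advance gets below the fourth root.

An estimator might hope to do better by reading the code of the test. For general tests, this would improve on exhaustive search for arbitrary circuits.

**Corollary 4.** *Let $q=2$, and fix a rational $\rho\in[0,1]$ and $0<\eta<\frac14$. Suppose that a reliable estimator for the $\rho$-perturbed order, given a Boolean circuit of size $\sigma$ for the test, runs in time $2^{(1/2-\rho/4-\eta)n}\sigma^{O(1)}$. Then satisfiability of arbitrary circuits with $b$ inputs and size $\sigma\ge b$ can be decided in randomized time $2^{(1-\eta)b}\sigma^{O(1)}$.*

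**Proof.** Use the construction of Theorem 4(a), with $k=\lfloor n/2\rfloor$, $m=k+6$, and a random $\Gamma$. By (5), it suffices to take $n=b/(\frac12-\frac\rho4)+O(\sqrt b)$. Let $\Omega$ be the set of satisfying inputs of the given circuit. We can evaluate $P_\Omega$ by Gaussian elimination and one evaluation of that circuit, so $P_\Omega$ has a circuit of polynomial size.

The estimate tells whether $\Omega$ is empty with probability at least $0.64$, which repetition improves. The exponent in the running time is at most $(1-2\eta)b+O(\sqrt b)$. ∎

## 6. Two refinements.

Often we only want to know whether a search is short or hopelessly long. A wider gap makes this question cheaper, and Theorem 4(a) gives the right exponent for every gap.

**Theorem 5.** *For an order given by independent keys, and for $k\ge0$ and $k+6\le m\le n$, one can separate $2q^k$ from $q^m$ with at most $q^{h(k,m)+O(\sqrt{n\log n})}$ tests.*

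**Proof.** Take $\varepsilon=\frac12$ and $\delta=\frac1{10}$ in (6), and perform one round with $G=q^m$. Stop and answer "large" if it visits more than $20(n+1)r\,q^{h(k,m)}$ nodes. Otherwise answer "large" exactly when $\bar C\ge q^m/2$.

Suppose $T\le2q^k$. As in Corollary 1, $N_j/D_j(G)\le2q^{h(k,m)}$ for every $j$. By Markov's inequality, the round is cut short with probability at most $\frac1{10}$, and $\bar C\ge q^m/2$ with probability at most $4q^{k-m}\le\frac1{16}$.

Suppose $T\ge q^m$ and the order is good. The proof of Theorem 3 shows that a completed round would give $\bar C\ge T/2$, except with probability $2\gamma<\frac1{10}$.

The order fails to be good with probability at most $\frac1{10}$, so the total probability of error is less than $\frac13$. ∎

For a uniformly random order the exponent is $k(1-m/n)$. For a fixed order it is $\min(k,n-m)$.

Our second refinement concerns the shape of the tree. Knuth observed that the graph of $\log N_j$ is usually bell-shaped. For a uniformly random order, $D_j(T)$ is within a factor 2 of $T^{j/n}$. Thus $\log B$ is essentially the greatest height of that graph above the straight line from $(0,0)$ to $(n,\log T)$. This can be much less than the worst case for trees of size $T$, and it is the correct cost for each shape separately.

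Call $g_1,\dots,g_n$ a *shape* if
$$1\ge g_1\ge g_2/2\ge\dots\ge g_n/n\ge0 .$$
Every concave curve that leaves the origin with slope at most 1, cut off where it returns to zero, gives a shape.

**Theorem 6.** *Let the order be uniformly random and let $n$ be sufficiently large. Given a shape, put*
$$y=\max_jg_j,\qquad\beta=\max_j\,(g_j-jy/n),\qquad\Delta=2\sqrt{n\ln n}.$$
*Every tree with $|\log_qN_j-g_j|\le\Delta$ for all $j\ge1$ has bulge at most $q^{\beta+O(\Delta)}$. Conversely, there is a hereditary property on which every reliable estimator, with probability at least $\frac1{10}$, meets such a tree and makes at least $q^{\beta-O(\Delta)}$ tests.*

**Proof.** Such a tree has $\log_qT=y+O(\Delta)$, and $\beta\ge0$. The first assertion follows from (4).

For the converse, put $m_j=\lceil ng_j/j\rceil$. Let $Q$ accept the empty assignment, and let it accept an assignment to $j\ge1$ variables when it is zero on all variables numbered above $m_j$. Since $m_j$ is nonincreasing, $Q$ is hereditary.

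In the tree of $Q$, the number $\log_qN_j=|S_j\cap\{1,\dots,m_j\}|$ is hypergeometric with mean between $g_j$ and $g_j+1$. By Hoeffding's inequality, with probability $1-o(1)$ it is within $\Delta$ of $g_j$ for every $j$. In that case $T\le V=(n+1)q^{y+\Delta}$.

Let the maximum defining $\beta$ occur at $j=k$. Put $m=\lceil y+2\Delta\rceil$ and $b=\lfloor\beta-3\Delta\rfloor-7$. If $b<1$, take $P=Q$, as there is nothing to prove about the tests. Otherwise
$$k(m_k-m)/n\ge\beta-2\Delta-1>0 .$$
Take $F=\{1,\dots,m\}$ and $\Lambda=\{m+1,\dots,m_k\}$. Condition (i) of Lemma 2 holds because $m_j\ge m_k$ for $j\le k$. The left side of the last display is the mean of $|S_k\cap\Lambda|$, so $|S_k\cap\Lambda|\ge b+6$ with probability $1-o(1)$. This gives (ii).

Finally, $q^m>4V$, so a reliable estimator separates $V$ from $q^m$. Apply Lemma 2, including in the event $E$ of its proof the condition that all levels are within $\Delta$ of the given shape. Since that condition holds with probability $1-o(1)$, we still have $\Pr(E)\ge0.98$. ∎

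## 7. Scope of the method.

Both the random order and the branching trials are needed. Theorem 4 shows what happens with a fixed order. To see what happens with Knuth's uniformly chosen paths, let $q=2$ and accept the assignments that contain at most one 1. In every order the tree has $(n+1)(n+2)/2$ nodes. With high probability, each of $2^{o(n)}$ random paths chooses its 1 within the first $o(n)$ levels. Only $o(n^2)$ nodes lie on paths of this kind, so by Markov's inequality the average estimate is $o(T)$ with high probability.

The estimate refers to the order actually drawn. Perturbing a carefully chosen order may enlarge the tree considerably, and nothing is asserted about the unperturbed tree except in the situation of Corollary 3. The theorems do not cover programs that choose the next variable from the values already assigned, learn clauses, or stop at the first solution. They cover branch-and-bound when the bound is fixed in advance and the bounding test is hereditary.

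Special tests may allow faster methods. If $P$ merely checks an explicit list of Boolean clauses of bounded width, each $N_j$ is the number of solutions of such a formula, and the recently announced subexponential counting algorithms [18] apply in any order. Algorithm G needs no such description of $P$. It can use the same test routine as the search itself, with the memory of one depth-first traversal.

Finally, the results are asymptotic, and we report no experiments. The factor $W$ in (6) was chosen for ease of proof and is far too large for small $n$. With fewer trials the average in each round is still unbiased, but the guarantee of Theorem 3 is no longer proved.
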